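# Trade-offs between Different Types of Correction Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher may correct a wrong string by completing it (prefix correction queries) or by replacing it with a nearest correct string (edit distance correction queries). Tîrnăucă showed that edit distance corrections add nothing to membership queries when time is unlimited, but that they help in polynomial time. She conjectured that the two types of correction are incomparable in polynomial time. We prove this conjecture as a special case of a complete classification. For polynomial time learners with free access to membership queries, a sequence of prefix correction, edit distance correction and equivalence queries can always be replaced by another such sequence if and only if the first is a subsequence of the second. The separations are exponential and hold against randomized learners. We also show that efficient learning of pattern languages does not need Kinber's assumption that corrections are never repeated. Either one of his two other conventions is sufficient, and no convention is needed when the alphabet has at least as many letters as the pattern has variables.

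**Keywords:** query learning, correction query, edit distance, pattern languages.

## 1 Introduction

An adult who hears a faulty sentence from a child can help in more than one way. An unfinished sentence can be completed, and a garbled one can be repeated with a few changes. It is natural to ask whether one kind of help can stand in for the other.

Both kinds have been formalized in the query learning model of Angluin [1], whose standard questions are *membership queries* (MQs) and *equivalence queries* (EQs). A *prefix correction query* (PCQ) returns the least completion of a string [4]. An *edit distance correction query* (EDCQ) returns a nearest string of the target language [5].

Tîrnăucă and Kobayashi [7] proved that PCQs are stronger than MQs, and Tîrnăucă and Knuutila [8] proved the same in polynomial time. Tîrnăucă [6] then compared the different types of correction. She showed that EDCQs are equivalent to MQs in finite time and stronger in polynomial time, whereas *length bounded correction queries* (LBCQs) are equivalent to MQs in both settings. She also observed that the $k$-reversible languages are efficiently learnable with PCQs and not learnable at all with EDCQs.

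Two questions were left open in [6]. The first is the conjecture that some class is efficiently learnable with EDCQs but not with PCQs. The second concerns Kinber's algorithm for pattern languages [9], whose teacher never repeats a correction, prefers corrections of the same length, and breaks ties lexicographically. It is suggested in [6] that the ban on repetitions is indispensable, and that ordinary EDCQs do not suffice.

We are not aware of a published answer to either question. Among related results, Becerra-Bonache et al. [5] separate EDCQs from the combination of MQs and EQs by means of balls of strings. Jain and Kinber [10] compare the numbers of queries needed with several kinds of nearest positive examples. More recently, nearest examples of the opposite label have been studied for general concept classes [11] and for shuffle ideals [12].

In this paper we let a learner mix all these queries, and we restrict the number and the order of its PCQs, EDCQs and EQs. We determine every inclusion between the resulting polynomial time models (Theorem 2). This proves the conjecture. It also shows that a single query of any of the three types cannot be replaced by polynomially many queries of all the other types together. For pattern languages we give three algorithms, none of which uses the ban on repetitions (Theorems 3–5). One case of the second question remains open: an unrestricted teacher and a pattern with more variables than there are letters.

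Section 2 fixes the notation. Section 3 compares the polynomial time models, and Section 4 deals with pattern languages. Section 5 contains concluding remarks.

## 2 Preliminaries

Let $\Sigma$ be a finite ordered alphabet that contains the letters $0$ and $1$, with $0$ the least letter. The empty string is $\lambda$, the length of $w$ is $|w|$, and $|w|_a$ is the number of occurrences of $a$ in $w$. The *lex-length order* compares strings by length and then lexicographically. We write $u\sqsubseteq v$ if $u$ is a (not necessarily contiguous) subsequence of $v$, and $\triangle$ for symmetric difference.

The *edit distance* $d(u,v)$ is the least number of insertions, deletions and substitutions of letters that turn $u$ into $v$. We use three elementary properties.

- **(D1)** $d(u,v)\ge |v|-|u|$, with equality if and only if $u\sqsubseteq v$.
- **(D2)** For every $\Gamma\subseteq\Sigma$, the numbers of letters from $\Gamma$ in $u$ and in $v$ differ by at most $d(u,v)$.
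- **(D3)** If $u=u'u''$, there is a factorization $v=v_1v_2$ with $d(u,v)=d(u',v_1)+d(u'',v_2)$.

### 2.1 Learning Models

An *indexable class* is an effective enumeration of non-empty languages with uniformly decidable membership. A *query learner* for such a class $\mathcal C$ questions a teacher about a target $L\in\mathcal C$, and must halt with an index of $L$. The queries are the following.

- An **MQ** for $u$ tells whether $u\in L$.
- An **LBCQ** for $u$, with a fixed bound $l$, returns all $v$ such that $|v|\le l$ and $uv\in L$.
- A **PCQ** for $u$ returns the lex-length least $v$ with $uv\in L$, or the symbol $\Theta$ if there is none.
- An **EDCQ** for $u$ returns a string of $L$ at minimum distance from $u$. We identify the answer Yes with the answer $u$.
- An **EQ** names a language $L'\in\mathcal C$. The answer is Yes if $L'=L$, and a string of $L\triangle L'$ otherwise.

Unless stated otherwise, the learner must succeed however the teacher chooses among the valid answers. An LBCQ amounts to a constant number of MQs [6], so we need not treat LBCQs separately.

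As in [6], *MemQ* is the collection of classes learnable with MQs. The collections *PolMemQ*, *PolPCorQ* and *PolEditCorQ* consist of the classes learnable in time polynomial in the size of the target with MQs, PCQs and EDCQs, respectively.

We assign the *types* $\mathsf P,\mathsf E,\mathsf Q$ to PCQs, EDCQs and EQs, respectively. The *trace* of a run is the word that lists the types of its queries in order, with MQs omitted. For a non-empty set $S\subseteq\{\mathsf P,\mathsf E,\mathsf Q\}^*$, let ${\downarrow}S$ be the set of all subsequences of words in $S$.

**Definition 1.** $\mathit{Pol}[S]$ is the collection of indexable classes that have a polynomial time learner all of whose traces lie in ${\downarrow}S$.

Since a correction also answers the corresponding MQ,
$$\mathit{PolMemQ}=\mathit{Pol}[\{\lambda\}],\qquad \mathit{PolPCorQ}=\mathit{Pol}[\mathsf P^*],\qquad \mathit{PolEditCorQ}=\mathit{Pol}[\mathsf E^*].$$

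## 3 Polynomial Time Learning with Correction Queries

### 3.1 Learning with EDCQs versus Learning with PCQs

The candidate proposed in [6] for the conjecture is the class of *good balls*. These are the languages $B_r(w)=\{v\mid d(v,w)\le r\}$ whose integer radius $r$ is bounded by a fixed polynomial in $|w|$. This candidate fails, because a ball can be learned from one positive example and MQs. We credit that observation to [5], and include a proof for completeness.

**Proposition 1.** *Good balls are learnable in polynomial time with one PCQ followed by MQs.*

*Proof.* The PCQ for $\lambda$ gives a string $u\in B_r(w)$. Using MQs, insert letters into $u$ one at a time for as long as it can be kept in the ball.

Consider an optimal alignment of $w$ with the current $u$. If it deletes or substitutes a letter of $w$, inserting that letter into $u$ does not increase the distance. Otherwise $w\sqsubseteq u$, and any insertion is possible while $|u|<|w|+r$. So the process stops at length $M=|w|+r$.

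By (D1), a string of length $M$ is in the ball exactly when it has $w$ as a subsequence. Hence, for $|v|<M$, we have $w\sqsubseteq v$ if and only if both $v0^{M-|v|}$ and $v1^{M-|v|}$ are in the ball. Indeed, if both are and $w\not\sqsubseteq v$, then $w$ ends in both $0$ and $1$. With this test, delete letters of $u$ for as long as $w$ remains a subsequence. The result is $w$, and $r=M-|w|$. □

The conjecture is nevertheless true, even for finite languages.

**Proposition 2.** *The languages $F_s=\Sigma^n\cup\{s0^{2n}\}$, with $n\ge1$ and $s\in\{0,1\}^n$, are learnable in polynomial time with two EDCQs. Learning them with PCQs takes at least $2^n-1$ queries in the worst case.*

*Proof.* The EDCQ for $\lambda$ reveals $n$. The string $0^{3n}$ is at distance at most $n$ from $s0^{2n}$ and at least $2n$ from every string of $\Sigma^n$, so its EDCQ reveals $s$.

A PCQ for $u$ with $|u|\le n$ returns $0^{n-|u|}$ whatever $s$ is. If $|u|>n$, it returns $\Theta$ unless $u$ begins with $s$. An adversary who gives these answers excludes at most one value of $s$ per query. □

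### 3.2 Learning with a Prescribed Sequence of Queries

Fix a word $\alpha=\alpha_1\cdots\alpha_h\in\{\mathsf P,\mathsf E,\mathsf Q\}^+$. We construct a class $\mathcal C_\alpha$ whose languages hide $h$ secrets. The $i$-th secret is accessible through a query of type $\alpha_i$, and this query depends on the earlier secrets.

Chaining secrets in this way is the idea of pointer chasing from communication complexity [14], and each single secret is hidden as in Angluin's lower bound for singletons [2]. To make EDCQs useless where necessary, we put uninformative corrections at distance one. A similar device is used for Hamming distance in [11].

Let $n\ge3$, $t=6n+1$ and $N=(hn+1)t$. For $\kappa\in\{0,1\}^{hn+1}$, let $c(\kappa)\in\{0,1\}^N$ be obtained by repeating every bit of $\kappa$ exactly $t$ times. The *key* of a string $w$ with $|w|\ge N$ is defined by cutting its first $N$ letters into segments of length $t$. Bit $i$ of the key is $1$ if more than half the letters of segment $i$ are $1$, and it is $0$ otherwise. Shorter strings have no key.

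**Lemma 1.** *If $|w|\ge N$ and $d(w,c(\kappa)y)\le n$ for some string $y$, then $w$ has key $\kappa$.*

*Proof.* All but at most $n$ letters of $w$ are copies of letters of $c(\kappa)y$, displaced by at most $n$ positions. Discard the first $n$ and the last $n$ positions of segment $i$ of $w$. Of the remaining $4n+1$ letters, at least $3n+1>t/2$ are copied from segment $i$ of $c(\kappa)$. □

Given *secrets* $s_1,\dots,s_h\in\{0,1\}^n$, put
$$\kappa_i=s_1\cdots s_{i-1}\,1\,0^{(h-i+1)n}\qquad(1\le i\le h).$$
These keys are pairwise distinct, since their last $1$'s are in different positions. Define a set $H_i$ and a string $g_i$ as follows.

| $\alpha_i$ | $H_i$ | $g_i$ |
|---|---|---|
| $\mathsf P$ | $c(\kappa_i)\Sigma^*$ | $c(\kappa_i)s_i$ |
| $\mathsf E$ | all strings with key $\kappa_i$ that are longer than $N+n$ | $c(\kappa_i)s_i0^{2n}$ |
| $\mathsf Q$ | $\emptyset$ | $c(\kappa_i)s_i$ |

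Put $H_{h+1}=\emptyset$, and for $0\le j\le h$ let
$$R_j=\Bigl(\Sigma^*\setminus\bigl(\{1^n\}\cup H_1\cup\dots\cup H_{j+1}\bigr)\Bigr)\ \triangle\ \{g_1,\dots,g_j\}.$$
The language $R_j$ depends only on $n,s_1,\dots,s_j$, and this list serves as its index. The class $\mathcal C_\alpha$ consists of the languages $R_j$ such that $j=h$ or $\alpha_{j+1}=\mathsf Q$, for all $n\ge3$ and all choices of secrets.

An index has length $\Theta(n)$. One may equally measure size by the minimal deterministic automaton. That automaton has more than $n$ states, because the shortest rejected string is $1^n$. It has polynomially many states, because $R_j$ is a Boolean combination of at most $2h+1$ languages with automata of polynomial size.

Every string of $H_i\cup\{g_i\}$ has key $\kappa_i$. For $j<h$, let $Z_j$ be the set of strings whose key is one of $\kappa_{j+2},\dots,\kappa_h$. The definitions give the following facts for $j<m\le h$.

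- **(F1)** $Z_j\subseteq R_j$ and $R_j\triangle R_m\subseteq Z_j\cup\{g_{j+1}\}$.
- **(F2)** If $\alpha_{j+1}\ne\mathsf Q$, then $R_m\cap H_{j+1}=\{g_{j+1}\}$. If $\alpha_{j+1}=\mathsf Q$, then $g_{j+1}\notin R_m$.
- **(F3)** Given $n,s_1,\dots,s_j$, any string of $Z_j\cup\{g_{j+1}\}$ reveals $s_{j+1}$. If its key is $\kappa_{j+1}$, the secret occupies its positions $N+1,\dots,N+n$. Otherwise the secret occupies positions $jn+1,\dots,(j+1)n$ of its key.

**Proposition 3.** $\mathcal C_\alpha\in\mathit{Pol}[\{\alpha\}]\cap\mathit{MemQ}$.

*Proof.* The learner finds $n$ by asking MQs for $1,11,111,\dots$ until one is rejected. Suppose that it knows $s_1,\dots,s_j$ and that the target is $R_m$ for some $m\ge j$. Initially $j=0$. If $j=h$, it outputs $R_h$. Otherwise there are three cases. In the first two, $m>j$ by the definition of $\mathcal C_\alpha$.

- If $\alpha_{j+1}=\mathsf P$, the PCQ for $c(\kappa_{j+1})$ returns $s_{j+1}$ by (F2).
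- If $\alpha_{j+1}=\mathsf E$, it asks the EDCQ for $c(\kappa_{j+1})0^{3n}$. The string $g_{j+1}$ is within distance $n$ of this query, and hence so is the answer. The answer therefore has length at least $N+2n$, and has key $\kappa_{j+1}$ by Lemma 1. So it lies in $H_{j+1}$, and equals $g_{j+1}$ by (F2).
- If $\alpha_{j+1}=\mathsf Q$, it asks the EQ for $R_j$ and outputs $R_j$ if the answer is Yes. Otherwise $m>j$, and the first $N+n$ letters of the counterexample reveal $s_{j+1}$ by (F1) and (F3).

The running time is polynomial in $n$, and the trace is a prefix of $\alpha$.

For each $n$ there are finitely many targets, and any two of them differ on a string $g_i$ of one of them. So, once $n$ is known, MQs for all strings of length at most $N+3n$ identify the target. □

### 3.3 Learning with Any Other Sequence of Queries

Fix $n\ge3$, choose the secrets independently and uniformly, and let the target be $L=R_h$. We use the following teacher, whose answers do not depend on earlier queries.

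For an EDCQ, it returns the lex-length least of the nearest strings. For an EQ with index $(n',s'_1,\dots,s'_m)$, it applies the first rule that fits.

1. If $n'\neq n$, return $1^{\min(n,n')}$.
2. If $s'_i\ne s_i$ for some $i\le m$, take the least such $i$ and return $g'_i$, the string defined like $g_i$ from the secrets of the hypothesis.
3. If $m<h$, return $g_{m+1}$.
4. Return Yes.

These answers are valid. In rule 2, the two languages have the same $\kappa_i$ and $H_i$, and only the hypothesis reverses the membership of $g'_i$. In rule 3, they have the same $\kappa_{m+1}$ and $H_{m+1}$, and only the target reverses the membership of $g_{m+1}$.

Put $\varepsilon=20hn^2\,2^{-n}$, and note that $2(N+n)+1\le20hn^2$.

**Lemma 2.** *Fix $j<h$, the secrets $s_1,\dots,s_j$, and a query. There is a function $f$ such that the answer is $f(s_{j+1})$ with probability at least $1-\varepsilon$ over $s_{j+1},\dots,s_h$. Unless the query has type $\alpha_{j+1}$, the function $f$ can be chosen constant.*

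*Proof.* Consider first an EQ with index $(n',s'_1,\dots,s'_m)$. If $n'\ne n$, or $m<j$, or $s'_i\ne s_i$ for some $i\le j$, then the answer is determined by $s_1,\dots,s_j$. Suppose that none of these holds. If $m>j$, the answer is the fixed string $g'_{j+1}$ unless $s_{j+1}=s'_{j+1}$, which has probability $2^{-n}$. If $m=j$, then $\alpha_{j+1}=\mathsf Q$ because the hypothesis belongs to $\mathcal C_\alpha$. In this case the query has type $\alpha_{j+1}$, and the answer $g_{j+1}$ is a function of $s_{j+1}$.

Any other query concerns a string $u$ and determines an ordered list of *candidates*:

- for an MQ, the string $u$ alone;
- for a PCQ, the set $u\Sigma^*$ in lex-length order;
- for an EDCQ, the set $\Sigma^*$, ordered by distance from $u$ and then in lex-length order.

The answer is determined by the first candidate in $L$, or by the absence of one.

Write $g=g_{j+1}$, and let $w$ be the first candidate in $R_j$, if there is one. The string $w$ does not depend on the random secrets. By (F3), it lies in $Z_j\cup\{g\}$ for at most one value of $s_{j+1}$. Exclude that value. By (F1), we then have $w\in L$ whenever $w$ exists, and always $L\subseteq R_j\cup\{g\}$. By (F2), the answer for $L$ is therefore the same as for $R_j$, unless
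$$\alpha_{j+1}\ne\mathsf Q\ \text{ and } g \text{ is a candidate that precedes all candidates in } R_j. \tag{$*$}$$
If $(*)$ holds, the first candidate in $L$ is $g$. Both $g$ and the truth of $(*)$ depend only on $s_{j+1}$, which proves the first assertion.

For the second, let the query not have type $\alpha_{j+1}$. It suffices to show that $(*)$ holds for at most $2(N+n)$ values of $s_{j+1}$. There are three cases.

*The query is an MQ.* Then $(*)$ requires $u=g$, which holds for at most one value.

*The query is a PCQ and $\alpha_{j+1}=\mathsf E$.* Then $(*)$ requires $u$ to be a prefix of $g$. If $|u|\le N+n$, either $u\in R_j$, or $u=1^n$ and $u0\in R_j$. In both situations a candidate in $R_j$ precedes $g$. So $|u|>N+n$, and $u$ determines $s_{j+1}$.

*The query is an EDCQ and $\alpha_{j+1}=\mathsf P$.* Suppose that $\delta=d(u,g)\ge2$. On a shortest sequence of edits from $u$ to $g$, take $v$ with $d(u,v)=\delta-2$ and $d(v,g)=2$. If $v\in H_{j+1}$, obtain $v'$ by changing the first letter of $v$. Otherwise let $v'=v$. Then $v'\notin H_{j+1}$, $|v'|\ge N$ and $d(v',g)\le3\le n$. By Lemma 1, $v'$ has key $\kappa_{j+1}$, so $v'\in R_j$. Since $d(u,v')<\delta$, condition $(*)$ fails. Thus $(*)$ requires $d(u,g)\le1$, and at most $2(N+n)$ binary strings of length $N+n$ are within distance one of $u$. □

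**Theorem 1.** *Consider any learner, possibly randomized and with unlimited computing time, against the random target and the teacher above. The probability that it identifies the target within $T$ queries, with a trace that does not have $\alpha$ as a subsequence, is at most $(T+1)\,20hn^2\,2^{-n}$.*

*Proof.* By averaging over the learner's random choices, we may assume that it is deterministic. We simulate it in stages, beginning with stage $0$. In stage $j<h$, only $s_1,\dots,s_j$ have been drawn.

A query not of type $\alpha_{j+1}$ receives the constant answer given by Lemma 2. At a query of type $\alpha_{j+1}$, we draw $s_{j+1}$, answer $f(s_{j+1})$, and pass to stage $j+1$. The simulation ends when the learner halts, when it attempts query number $T+1$, or when stage $h$ is reached. The remaining secrets are drawn afterwards.

Whenever a query is asked in stage $j$, the secrets $s_{j+1},\dots,s_h$ are uniform and independent of the simulation so far. By Lemma 2 and the union bound, all simulated answers equal the teacher's answers, except with probability at most $T\varepsilon$.

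Suppose that they are all equal, and that the real run halts within $T$ queries with a trace that does not have $\alpha$ as a subsequence. Then the simulated learner halts with the same output in a stage $j<h$. But an output produced before $s_h$ is drawn is correct with probability at most $2^{-n}$, since different lists of secrets give different targets. The total probability is at most $T\varepsilon+2^{-n}\le(T+1)\varepsilon$. □

### 3.4 The Global Picture

We can now compare any two of the models.

**Theorem 2.** *For all non-empty $S,S'\subseteq\{\mathsf P,\mathsf E,\mathsf Q\}^*$,*
$$\mathit{Pol}[S]\subseteq\mathit{Pol}[S']\quad\Longleftrightarrow\quad{\downarrow}S\subseteq{\downarrow}S'.$$
*Every failure of inclusion is witnessed by a class of regular languages that belongs to MemQ.*

*Proof.* The implication from right to left follows from Definition 1. Conversely, let $\alpha\in{\downarrow}S\setminus{\downarrow}S'$. Then $\alpha\ne\lambda$, and $\mathcal C_\alpha\in\mathit{Pol}[S]\cap\mathit{MemQ}$ by Proposition 3. No word of ${\downarrow}S'$ has $\alpha$ as a subsequence. By Theorem 1, a learner for $\mathcal C_\alpha$ with traces in ${\downarrow}S'$ asks at least $2^n/(20hn^2)-1$ queries on some target with parameter $n$, for every $n\ge3$. Hence $\mathcal C_\alpha\notin\mathit{Pol}[S']$. □

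**Corollary 1.** *The following hold, even for classes in MemQ.*

1. *PolEditCorQ and PolPCorQ are incomparable.*
2. *$\mathit{Pol}[\{\mathsf E\}]\not\subseteq\mathit{Pol}[\{\mathsf P,\mathsf Q\}^*]$, and likewise for every permutation of the three types.*
3. *Every additional query counts: $\mathit{Pol}[\{\mathsf X^i\}]\subsetneq\mathit{Pol}[\{\mathsf X^{i+1}\}]$ for each type $\mathsf X$ and each $i\ge0$.*
4. *The order of the queries counts: $\mathit{Pol}[\{\mathsf{EP}\}]\not\subseteq\mathit{Pol}[\mathsf P^*\mathsf E^*]$ and $\mathit{Pol}[\{\mathsf{PE}\}]\not\subseteq\mathit{Pol}[\mathsf E^*\mathsf P^*]$.*

The polynomial time separations of [6] are the cases $(S,S')=(\mathsf E^*,\{\lambda\})$ and $(S,S')=(\mathsf P^*,\mathsf E^*)$. The second was obtained there from a class that EDCQs cannot learn at all. Our classes are learnable with MQs, so the separations concern efficiency alone.

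## 4 Learning Pattern Languages with Correction Queries

A *pattern* [3] is a non-empty string $\pi$ of letters, called constants, and variables. Its language $L(\pi)$ is obtained by substituting non-empty strings for the variables, the same string for all occurrences of a variable. From now on $n=|\pi|$ is the size of the target, and $k$ is the number of distinct variables. The learner knows neither.

Pattern languages are learnable with a linear number of PCQs, but not with polynomially many MQs [8]. If the number of occurrences of each variable is bounded by a constant, one positive example and polynomially many MQs suffice [13]. We impose no such bound.

Kinber's algorithm [9] uses the three conventions recalled in the introduction. We drop the ban on repetitions and consider the other two separately.

- A *lexicographic* teacher returns a nearest string that is lexicographically least among the nearest strings of its own length.
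- A *length-preserving* teacher returns a string nearest to $u$ among the target's strings of length $|u|$, if there are any, and an ordinary correction otherwise. It breaks all ties arbitrarily. Its answer need not be nearest in the whole language.

Let $W=L(\pi)\cap\Sigma^n$. These are the shortest strings of $L(\pi)$, and they arise by substituting single letters. Let $\pi^a\in W$ be the result of substituting the letter $a$ for all variables. Let $V$ be the set of positions of $\pi$ that carry variables.

The next two lemmas hold for every ordinary teacher and every length-preserving teacher.

**Lemma 3.** *Let $|u|\le n$. If $u\sqsubseteq v$ for some $v\in W$, then the strings of $L(\pi)$ nearest to $u$ are exactly these strings $v$, and the teacher returns one of them.*

*Proof.* For $v\in L(\pi)$, (D1) gives $d(u,v)\ge n-|u|$, with equality exactly when $v\in W$ and $u\sqsubseteq v$. Length preservation has no effect here, since either $|u|<n$ or $u\in W$. □

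So a learner who knows $n$ can *search for* $u$. With one query it obtains a string of $W$ that has $u$ as a subsequence, or sees from the answer that none exists.

**Lemma 4.** *Five queries determine $n$, $V$ and all the constants of $\pi$.*

*Proof.* The query $\lambda$ reveals $n$. For $a\in\{0,1\}$, let $c_a$ be the number of positions that carry a constant other than $a$. By (D2), every string of $L(\pi)$ is at distance at least $c_a$ from $a^n$. The string $\pi^a$ has length $n$ and attains this distance. So the query $a^n$ reveals $c_a$.

The only string of $W$ with the subsequence $a^{n-c_a}$ is $\pi^a$, and one search finds it. Finally, $V$ is the set of positions where $\pi^0$ and $\pi^1$ differ. □

It remains to find out which positions carry the same variable.

### 4.1 Learning from a Lexicographic Teacher

**Theorem 3.** *All pattern languages are learnable from a lexicographic teacher in polynomial time, with at most $k+2$ EDCQs.*

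*Proof.* Name the variables $x_1,\dots,x_k$ in order of first occurrence. The lexicographic order on $W$ is then the lexicographic order on the tuples of letters substituted for $(x_1,\dots,x_k)$. In particular, the query $\lambda$ returns $\pi^0$.

We find the variables from last to first. Suppose that we know the set $K$ of positions of $x_{j+1},\dots,x_k$. Initially $j=k$ and $K=\emptyset$. Put $m=|\pi^0|_1+|K|$. If $m=n$, then $j=0$ and we stop. Otherwise we search for $1^{m+1}$.

The constants and the positions in $K$ supply at most $m$ ones. So a string of $W$ with more than $m$ ones gives the letter $1$ to one of $x_1,\dots,x_j$. If $j=0$, the search therefore fails and we stop.

If $j\ge1$, we obtain such a string by giving $0$ to $x_1,\dots,x_{j-1}$ and $1$ to the other variables. By Lemma 3, the answer $v$ is the least such string. Hence it also gives $0$ to $x_1,\dots,x_{j-1}$, and so it must give $1$ to $x_j$. The occurrences of $x_j$ are then exactly the positions outside $K$ where $v$ differs from $\pi^0$.

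When we stop, all variables are known, and the constants can be read from $\pi^0$. □

The proof applies unchanged if the teacher also prefers corrections of the same length. Thus simply deleting the ban on repetitions from Kinber's model leaves pattern languages efficiently learnable.

### 4.2 Learning from a Length-Preserving Teacher

Now the teacher may resolve every tie against the learner. We need queries for which all uninformative strings are strictly farther away than some informative one. The following bound will certify this.

**Lemma 5.** *Let $u=u'u''$ and $v=v'v''$, with $|u'|=|v'|$ and $|u''|=|v''|$. Put*
$$e'=|u'|_0-|v'|_0,\qquad e''=|v''|_0-|u''|_0.$$
*Then $d(u,v)\ge\max(e',\,e'+e'')$.*

*Proof.* Take $v=v_1v_2$ as in (D3). It suffices to show that $d(u',v_1)\ge e'$ and $d(u'',v_2)\ge e''$.

If $|v_1|\le|v'|$, then $|u'|_0-|v_1|_0\ge e'$ and $|v_2|_0-|u''|_0\ge e''$. If $|v_1|>|v'|$, write $\nu(z)=|z|-|z|_0$. Then
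$$\nu(v_1)-\nu(u')\ge\nu(v')-\nu(u')=e',\qquad \nu(u'')-\nu(v_2)\ge\nu(u'')-\nu(v'')=e''.$$
In both cases (D2) gives the claim. □

The learner maintains a partition of $V$ into *blocks*, such that all occurrences of a variable lie in one block. A string of $W$ is *informative* if it has two different letters within some block.

**Lemma 6.** *For a block $B$ with $b\ge2$ positions, one can compute at most $2b$ queries with the following property. If $B$ contains more than one variable, a length-preserving teacher answers at least one of them with an informative string.*

*Proof.* For an integer $m$ with $0\le m\le b/2$, cut the positions $1,\dots,n$ into a left and a right part so that exactly $m$ positions of $B$ are on the left. For a set $C$ of positions, let $\ell(C)$ and $r(C)$ count its elements on the two sides. Define $u_m\in\Sigma^n$ as follows.

- The constants are those of $\pi$.
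- The positions of $B$ carry $0$ on the left and $1$ on the right.
- Every other block $C$ carries $0$ throughout if $\ell(C)\ge r(C)$, and $1$ throughout otherwise.

If $2m<b$ and $j\in B$ is on the right, let $u_{m,j}$ be $u_m$ with position $j$ changed to $0$.

*Every uninformative $v\in W$ is at distance at least $m$ from these strings.* Apply Lemma 5 to $u_m$ and $v$ at the chosen cut. The block $B$ contributes $(0,b-m)$ to $(e',e'')$ if $v$ is $0$ on $B$, and $(m,0)$ otherwise. Another block $C$ contributes $(0,0)$, except in two situations.

- **(a)** If $u_m$ is $0$ on $C$ and $v$ is not, the contribution is $(\ell(C),-r(C))$. Its first entry and its sum are both non-negative.
- **(b)** If $u_m$ is $1$ on $C$ and $v$ is $0$ there, the contribution is $(-\ell(C),r(C))$. Its sum is at least $1$.

Thus $d(u_m,v)\ge e'+e''\ge m$.

Passing to $u_{m,j}$ leaves $e'$ unchanged and lowers $e''$ by one. If $v$ is $0$ on $B$, the sum is still at least $b-m-1\ge m$. If (b) occurs, the sum is also still at least $m$. In the remaining case $e'\ge m$. So $d(u_{m,j},v)\ge m$ as well.

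*Some string of $W$ is closer to one of the queries.* Let $m=\lfloor(b-1)/2\rfloor$. The queries are $u_m$, all the strings $u_{m,j}$, and, if $b$ is even, $u_{m+1}$. There are at most $b+2\le2b$ of them.

Let $Y\subseteq B$ be the set of occurrences of a variable. Let $v_Y$ agree with $u_m$ outside $B$, and carry $0$ on $Y$ and $1$ on $B\setminus Y$. Then $v_Y\in W$, and it differs from $u_m$ in exactly $m-\ell(Y)+r(Y)$ positions.

- If some variable has $\ell(Y)>r(Y)$, then $d(u_m,v_Y)<m$.
- If some variable has $\ell(Y)=r(Y)$, choose $j\in Y$ on the right. Then $d(u_{m,j},v_Y)<m$.
- Otherwise $r(Y)-\ell(Y)\ge1$ for every variable in $B$. These differences sum to $b-2m\le2$. Since $B$ contains at least two variables, $b$ is even and each difference is $1$. The cut for $m+1$ moves one position of $B$ to the left, and the variable at that position then has $\ell(Y)>r(Y)$. So the first case applies with $m+1$ in place of $m$.

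In each case there is a query to which some string of $W$ is closer than every uninformative one. The answer to that query is informative. □

**Theorem 4.** *All pattern languages are learnable from any length-preserving teacher in polynomial time, with at most $2nk+5$ queries.*

*Proof.* Apply Lemma 4, and stop if $V$ is empty. Otherwise start with the single block $V$. In each round, ask the queries of Lemma 6 for all blocks with at least two positions. This takes at most $2n$ queries.

If some answer is informative, split the blocks according to its letters. The answer belongs to $W$, so no variable is divided between blocks. If no answer is informative, every block is a single variable by Lemma 6, and $\pi$ is known. There are never more than $k$ blocks, and hence at most $k$ rounds. □

### 4.3 Learning from an Arbitrary Teacher

If the alphabet has enough letters, ordinary EDCQs suffice.

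**Theorem 5.** *The languages of patterns with at most $|\Sigma|$ variables are learnable from an arbitrary teacher in polynomial time, with at most $n+4$ EDCQs.*

*Proof.* Apply Lemma 4, and stop if $V$ is empty. Otherwise maintain a set $A\subseteq V$, a set of marked positions, and a string $v\in W$, with three invariants:

- the positions in $A$ carry distinct variables;
- every marked position lies outside $A$ and carries a variable that occurs in $A$;
- $v$ has at least $|A|$ distinct letters on $V$.

Initially $A$ consists of one position, nothing is marked, and $v=\pi^0$.

While $|A|<|\Sigma|$ and some $i\in V\setminus A$ is unmarked, form a string $u$ from $\pi$ as follows. Keep the constants, put pairwise distinct letters at the positions of $A\cup\{i\}$, and delete the other positions of $V$. Then search for $u$.

If the variable at $i$ does not occur in $A$, some string of $W$ has $u$ as a subsequence. So, if the search fails, we may mark $i$.

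If the search succeeds, let its result be the new $v$. Each of the $|A|+1$ chosen letters occurs in $u$, and hence in $v$, more often than among the constants of $\pi$. Therefore $v$ has at least $|A|+1$ distinct letters on $V$. Choose a position of $V$ whose letter in $v$ differs from all the letters of $v$ on $A$. It carries a new variable, and we add it to $A$. The invariants are preserved.

Every search settles one more position, so there are at most $n-1$ searches. At the end, either $|A|=|\Sigma|\ge k$, or all positions of $V\setminus A$ are marked. In both cases $|A|=k$. So $v$ gives distinct letters to distinct variables, and $\pi$ can be read from it. □

The algorithm needs at most $\max(2,k+1)$ letters of its own choosing. Over a countably infinite alphabet it therefore learns *all* pattern languages from ordinary EDCQs, with the same number of queries.

## 5 Concluding Remarks

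In polynomial time, and with MQs freely available, there is no general way to trade PCQs, EDCQs and EQs against one another. By Theorem 2, the only inclusions between the models $\mathit{Pol}[S]$ are those that come from leaving queries unasked. The restriction of EQs to languages of the class matters here, since MQs and EQs for arbitrary automata learn all regular languages [1].

For pattern languages, the ban on repeated corrections can be dropped, and so can either one of the two remaining conventions. We have not determined whether all three can be dropped together when the alphabet is fixed and the number of variables is unbounded. Theorems 3 and 5 show that a lower bound for this case would have to exploit both the teacher's freedom in breaking ties and a shortage of letters.
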